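# Gossip Within Polylogarithmic Factors of Optimal in Every Static Smartphone Peer-to-Peer Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how well distributed gossip in smartphone peer-to-peer networks can compete with a schedule computed from full knowledge of the input. We work in the mobile telephone model on a static connected graph, with $O(\log n)$-bit node identifiers and token names and a known polynomial bound on the network size $n$. We give a randomized algorithm that finishes in $\mathrm{OPT}\cdot\mathrm{polylog}(n)$ rounds with high probability, where OPT is the length of the best centralized schedule. This holds for every graph and every initial assignment of tokens, including assignments with many copies of each token. To our knowledge, no such guarantee had been published even for one token. We then carry the bound to the asynchronous model, at the cost of a factor of the maximum delay, for nodes that do not initially know their neighbors. Our main tool is a low-degree hierarchy that approximately preserves distances and is built with polylogarithmic communication per node. The exponent of the polylogarithm is large, and we do not optimize it.

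## I. Introduction

In this paper, we study gossip in the peer-to-peer networks that smartphones form over direct radio links. A sequence of papers [2, 3, 4], leading to the work of Newport, Weaver, and Zheng [1], determined the worst-case cost of gossip in this setting, up to polylogarithmic factors, as a function of vertex expansion. A worst-case bound can be far from what a particular network allows. We show that one distributed algorithm comes within polylogarithmic factors of the best schedule on every input, with or without synchronized rounds.

We first recall the models and the known bounds, and then describe our results.

**The Mobile Telephone Model (MTM).** In each round of the MTM [2], a node broadcasts a short advertisement to its neighbors and then takes part in a bounded number of pairwise connections. Tokens move only over connections. A node of high degree can therefore announce itself to many neighbors at once, but must serve them a few at a time.

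**The Asynchronous Mobile Telephone Model (aMTM).** The aMTM [4] replaces rounds with adversarial delays, bounded by an unknown $\delta_{max}$. Advertisements can be overwritten before they are heard, and a node cannot tell when it has discovered all its neighbors.

**Existing Results.** The random diffusion algorithm of [1] spreads $k$ tokens in $O((k/\alpha)\log n\log^2\Delta)$ rounds in a graph with vertex expansion $\alpha$ and maximum degree $\Delta$. The same bound, multiplied by $\delta_{max}$, holds in the aMTM. Some graphs require $\Omega(k/\alpha)$ rounds [1]. On other graphs, however, random diffusion is slower than the best schedule by a factor of $\Omega(\sqrt n)$ (Section III-E).

Dinitz, Halldórsson, Newport, and Weaver [5] come within polylogarithmic factors of optimal on every graph when each node starts with its own token. That input takes $\Omega(n)$ rounds, which pays for building a low-degree spanning tree [6] and makes its depth irrelevant. For general inputs, degree and depth must be controlled together. Centralized approximation algorithms do this for one token [8, 9]. In the classical telephone model, $O(D+\mathrm{polylog}\,n)$ rounds suffice in graphs of diameter $D$ [7], but that result uses unbounded messages and unboundedly many incoming connections.

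**Mobile Telephone Model vs. CONGEST.** Emdin, Guerraoui, and Paramonov [10] recently gave an $O(\mathrm{OPT}\log^3 n)$-round algorithm for broadcasting $k$ packets from a source in the CONGEST model. There, capacities are on links, and one family of paths serves all packets. Here, capacities are on nodes, and every token may have its own set of initial holders.

Their algorithm finds paths of length $h$ by convex optimization, with nodes exchanging values in each of $\tilde\Theta(h)$ iterations. That method may well extend to node capacities, but running one copy per token would take order $\mathrm{OPT}^2$ rounds. General length-constrained flow algorithms have a higher polynomial dependence on $h$ [11]. We need paths of length $\tilde O(\mathrm{OPT})$ while each node speaks only polylogarithmically many times per token.

**New Result #1: Synchronous Gossip on Every Input.** Under the assumptions in the abstract, we solve gossip in $\tilde O(\mathrm{OPT})$ rounds with high probability (Theorem III.1). The bound also holds for multicast to any set of two or more recipients, provided each token starts at one node.

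The proof builds a distance-preserving analogue of the low-degree hierarchy of Duan and Pettie [12]. As in some parallel shortest path algorithms [15], we build each distance scale from the previous one. The difficulty is that stretch could multiply from scale to scale. We prevent this by paying for almost all of each new path at its true length. The previous scale's stretch is paid only where the path merges into a heavier one, which happens $O(\log n)$ times. With scales a sufficiently large polylogarithmic factor apart, the stretch does not grow.

**New Result #2: Asynchronous Gossip on Every Input.** We solve the same problems in $\tilde O(\mathrm{OPT}\cdot\delta_{max})$ time in the aMTM (Theorem IV.1). The usual local synchronizer needs to know each node's neighbors. Restarting the network whenever a neighbor is discovered can cost time proportional to the diameter, which may greatly exceed OPT when tokens are replicated. We use a local rollback rule with constant slowdown.

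## II. Preliminaries

Here we fix notation and record two standard tools.

**Notation.** Let $[x]=\{1,\dots,x\}$. The graph $G-X$ is $G$ with the node set $X$ deleted. The notation $\tilde O$ hides factors polylogarithmic in $n$. Nodes know a bound $N$ with $n\le N\le n^{O(1)}$. For a sufficiently large constant $C$, put

$$\lambda=\lceil C\log_2N\rceil,\qquad L=16\lambda^4,\qquad m=13\lambda^2L,\qquad \sigma=m/\lambda .$$

*With high probability* (w.h.p.) means with probability at least $1-n^{-a}$, for any desired constant $a$. We consider polynomially many bad events, each of probability at most $N^{O(1)}2^{-\Omega(\lambda)}$, and leave the union bounds implicit.

**Covers and Pairings.** The first lemma uses the random shifts of Miller, Peng, and Xu [16]. Its proof is in Appendix A.

**Lemma II.1.** *Let $t\ge1$ be an integer, and let $G'$ be a subgraph of the network whose nodes know their incident edges. In $\tilde O(t)$ synchronous steps, with each node broadcasting $\tilde O(1)$ bits in total, the nodes can compute $\lambda$ partitions of $V(G')$. Each part comes with a rooted spanning tree in $G'$ of depth at most $\lambda t$. W.h.p., every ball of radius $t$ in $G'$ is contained in some part.*

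**Lemma II.2.** *Let $W$ be a set of non-root nodes of a rooted tree. There are edge-disjoint paths, each joining two nodes of $W$ or a node of $W$ and the root, such that every node of $W$ is an end of exactly one path.*

*Proof.* Work upward from the leaves. Each node receives at most one unpaired member of $W$ from each child, adds itself if it is in $W$, pairs these off, and passes at most one upward. ∎

## III. Synchronous Gossip

In this section, we describe and analyze the synchronous algorithm, and then compare it with random diffusion.

### A. The Mobile Telephone Model

The network is a static connected graph $G=(V,E)$ with $n\ge2$ nodes. Nodes have distinct identifiers in $[N]$ and private random bits, and they start together. Local computation is free.

In each round, every node advertises $O(\log n)$ bits, including its identifier, to its neighbors. It may then take part in at most one outgoing and one incoming connection. A connection carries at most $\kappa=O(1)$ tokens. A token received in one round can be forwarded from the next round on.

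Our algorithm's connections always form a matching and carry one token each. The rule for choosing among competing proposals therefore plays no role.

### B. The Gossip Problem

There are $k$ tokens. Token $i$ is initially held by an arbitrary nonempty set $S_i$ of *holders*. Tokens are black boxes that can be copied only over connections. They have distinct names in $[N]$, which may be advertised. The collision-free $O(\log n)$-bit hash assumed in [1] supplies such names.

Every node in a set $R$ of *recipients* must obtain every token. Gossip is the case $R=V$. Initially a node knows only $N$, its identifier, its own tokens, and whether it is in $R$. As in [1], nodes need not detect completion.

Let OPT be the least number of rounds in any schedule that solves the given input. Let $\mu$ be the largest number of tokens that any node initially lacks.

### C. The Hierarchical Gossip Algorithm

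The algorithm tries guesses $T=1,2,4,\dots$, ending with the first power of two that is at least $2\kappa N^2$. Each guess works from the initial token sets and follows a timetable depending only on $T$ and $N$. Messages that do not fit the timetable are dropped.

For a given guess, define

$$U_i=\{v\notin S_i:\mathrm{dist}_G(v,S_i)\le T\},\qquad G_i=G[U_i].$$

For each token we grow a subgraph $H_i\subseteq G$ along which it will travel. Edges are never removed from $H_i$ during a guess.

**Definition.** An *$\ell$-hierarchy* for token $i$ is a sequence of subsets $X_0,\dots,X_\lambda$ of $U_i$, with $X_0=U_i$ and $X_\lambda=\emptyset$, that has the following property. For every $j<\lambda$, any two nodes of $X_j$ joined by a path of length less than $\ell$ in $G_i-X_{j+1}$ are within distance $\sigma\ell$ in $H_i$.

The sets need not be nested. Each node knows which of them contain it. The sequence $U_i,\emptyset,\dots,\emptyset$ is a 1-hierarchy.

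**Algorithm 1: Hierarchical gossip (one guess $T$, all tokens in parallel)**

1. **Discover.** Compute $U_i$. Start with an edgeless $H_i$, the trivial 1-hierarchy, and $\ell=1$.
2. **Lift.** While $L\ell<2T$, use the $\ell$-hierarchy to build an $L\ell$-hierarchy, and set $\ell\leftarrow L\ell$.
3. **Attach.** Use the last hierarchy to join every recipient to $S_i$ by a short path in $H_i$.
4. **Deliver.** Send token $i$ down a breadth-first forest of $H_i$ rooted at $S_i$.

The first three stages use only advertisements. We specify each stage together with its analysis.

### D. Analysis

We prove the following theorem.

**Theorem III.1.** *In the setting of Sections III-A and III-B, hierarchical gossip delivers all tokens to all recipients in $\tilde O(\mathrm{OPT}+\mu)$ rounds, w.h.p. In particular, it takes $\tilde O(\mathrm{OPT})$ rounds in each of these cases:*

1. *$R=V$, with arbitrary holder sets;*
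2. *$|R|\ge2$, with one holder per token.*

Fix a guess $T\ge\max\{1,2\kappa\,\mathrm{OPT},\mu\}$. One exists because $\mathrm{OPT}\le nk\le N^2$. Every node then belongs to at most $T$ of the sets $U_i$.

A *pass for token $i$* is a synchronous broadcast protocol of $\tilde O(T)$ steps in which holders of $i$ only listen, and every other node sends $\tilde O(1)$ bits in total. Examples are a breadth-first wave in $G_i$ and a convergecast on a tree in $G_i$, each of depth $\tilde O(T)$. The next lemma applies Ghaffari's scheduling method [17] and is proved in Appendix B.

**Lemma III.2.** *Passes for all tokens, one per token, can be executed together in $\tilde O(T)$ rounds, w.h.p.*

We may therefore analyze ideal executions of passes, provided each token uses $\tilde O(1)$ of them.

**Lemma III.3.** *In $\tilde O(T)$ rounds, w.h.p., each node learns which sets $U_i$ contain it and, for these tokens, which of its neighbors lie in $U_i$ and in $S_i$.*

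*Proof.* We use algebraic set reconciliation (compare [20]). Fix the least prime $p>N$. For $j=0,\dots,4T-1$, each node advertises the sum modulo $p$ of the $j$th powers of its initial token names.

The difference of two nodes' incidence vectors has at most $2T$ nonzero entries. It is determined by these sums, since any set of at most $4T$ columns of the corresponding Vandermonde matrix is independent. Each node thus learns which neighbors hold each token that it lacks.

One pass per token now runs a breadth-first wave out to distance $T$ from $S_i$, starting at the non-holders adjacent to $S_i$. Each node reached announces itself once. ∎

**Connecting Sources to Targets.** Lift and Attach use the same subroutine, CONNECT. Its input is an integer $d\ge1$, a scale $\ell\le2T$, and a set $I$ of tokens. Each $i\in I$ comes with an $\ell$-hierarchy, a subgraph $G'_i\subseteq G_i$, and disjoint sets $A_i,B_i\subseteq V(G'_i)$ of *sources* and *targets*.

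In a *private* call, $I$ is a single token. In a *joint* call, $I$ contains all tokens, and the holders $S_i$ are also targets for token $i$.

A *short path* of a source $s\in A_i$ is a path from $s$ in $G'_i$, of length at most $L\ell$, that ends in $B_i$. In a joint call it may instead end anywhere in $G'_i$ and be followed by one more edge into $S_i$.

**Lemma III.4.** *CONNECT selects a set $Y$ of nodes, called hubs, declares some sources served, and adds edges to the graphs $H_i$, with the following guarantees.*

- *(a) $|Y|\le\frac1d\sum_{i\in I}|A_i|$.*
- *(b) Each served source of token $i$ is assigned a target within distance $2\lambda\sigma\ell$ in $H_i$. In a private call, this target lies in the source's component of $G'_i$, and the source learns an $\tilde O(1)$-bit string supplied by the target.*
- *(c) W.h.p., every short path of every unserved source contains a hub.*
- *(d) Summed over $I$, node $v$ gains $\tilde O(d+|\{i\in I:v\in U_i\}|)$ edges. In a private call, all hubs and new edges lie in $G_i$.*

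*The call uses $\tilde O(1)$ passes per token, plus $\tilde O(1)$ ordinary rounds if it is joint.*

*Proof.* We represent short paths in a directed graph with polylogarithmically many layers, sample paths there, and realize them in $G$. Sampling by path counts goes back to Cohen [13]; see also [11].

**Build Relays.** Fix $i$ and let $t=\lfloor\ell/(3\lambda)\rfloor$. If $t\ge1$, apply Lemma II.1 with radius $t$ to $G'_i-X_{j+1}$ for every $j<\lambda$. Call each resulting tree $Q$ a *relay* of level $j$, and call $V(Q)\cap X_j$ its *core*. If $t=0$, there are no relays.

Each node lies in at most $\lambda^2$ relays. Any two nodes of a relay are joined through its root by a walk of length at most $2\lambda t<\ell$. By the hierarchy property, any two core nodes of a relay are within distance $\sigma\ell$ in $H_i$.

**Define Routes.** For token $i$, create *node states* $(v,p)$ for $v\in V(G'_i)$ and $0\le p\le m$, and *relay states* $(Q,p)$ for $0\le p<m$. The arcs are:

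- $(v,p)\to(w,p+1)$, if $v=w$ or $vw$ is an edge of $G'_i$;
- $(v,p)\to(Q,p)$, if $v$ is in the core of $Q$;
- $(Q,p)\to(w,p+1)$, if $w$ is any node of $Q$.

In a joint call, also create a node state $(w,m)$ for each holder $w$, with arcs from $(v,m-1)$ for its neighbors $v\in V(G'_i)$. The *sinks* are the states $(w,m)$ with $w$ a target. A *route* of $s$ is a directed path from $(s,0)$ to a sink.

We claim that each short path $P$ of $s$ gives a route whose node states all belong to nodes of $P$. Cut the part of $P$ in $G'_i$ into segments of length at most $\max\{t,1\}$. Since $\max\{t,1\}\ge\ell/(6\lambda)$, at most $6\lambda L$ segments are needed. If $t=0$, a segment takes one layer.

Otherwise, start at the first node of the segment, which lies in $X_0$. Suppose we have reached a node $x\in X_j$ of the segment.

- If the rest of the segment, including $x$, avoids $X_{j+1}$, it lies in the radius-$t$ ball around $x$ in $G'_i-X_{j+1}$. W.h.p., a level-$j$ relay contains this ball. That relay has $x$ in its core and takes us to the end of the segment.
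- If not, let $x'$ be the first node of $X_{j+1}$ on the rest of the segment. Either $x'=x$, or a level-$j$ relay takes us to the predecessor of $x'$ and an edge takes us to $x'$. Continue from $x'$ at level $j+1$.

As $X_\lambda=\emptyset$, a segment takes at most $2\lambda$ layers. The whole path takes at most $12\lambda^2L+1\le m$ layers, and we pad with arcs that stay in place. This proves the claim.

**Sample Routes.** Put $c=3m^2\lambda d$. Start with $Y=\emptyset$ and perform $3m\lambda$ iterations of the following steps, for all tokens of $I$ together.

1. Delete the node states of hubs. Relays remain intact. For each remaining state $z$, compute the number $f(z)$ of directed paths from $z$ to sinks.
2. Each non-sink state $z$ with $f(z)>0$ independently points to an out-neighbor $z'$, chosen with probability $f(z')/f(z)$. Following pointers gives each unserved source that still has a route a uniformly random one. Call the arcs of these routes *used*.
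3. The *load* of a node is the number of distinct used arcs entering its node states, summed over $I$. A source with a sampled route becomes served if every node with a state on that route has load less than $c+m$. Every node of load at least $c$ joins $Y$.
4. Consider the routes of the newly served sources of token $i$. The *weight* of a state is the number of these routes through it. For each arc $(v,p)\to(w,p+1)$ on them with $v\ne w$, add $vw$ to $H_i$. For each relay state $(Q,p)$ on them, let $(y,p+1)$ be its successor and $(x^*,p)$ a heaviest state pointing to it. Add to $H_i$ the paths in $Q$ from $x^*$ and from $y$ to the root.

**Bound Hubs and Degrees.** Let $a=\sum_i|A_i|$. The total load in an iteration is at most $ma$, so at most $ma/c$ hubs are added. Over all iterations this gives $|Y|\le a/d$, which is (a).

In one iteration, a node gains fewer than $c+m$ edges from arcs entering its states. For each token with $v\in U_i$, node $v$ also gains at most $m$ edges from arcs leaving its states and at most $4\lambda^2m$ edges from relay paths. This proves (d).

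**Bound Distances.** Follow a served route. An edge arc costs distance at most one in $H_i$. A passage $(x,p)\to(Q,p)\to(y,p+1)$ costs less than $\ell$ if $x=x^*$. Otherwise we first travel from $x$ to $x^*$, at an extra cost of at most $\sigma\ell$, since both are core nodes.

In the latter case, the weight of $(Q,p)$ is at least twice that of $(x,p)$. Weights never decrease along a route and never exceed $n$, so this case occurs at most $\lambda$ times. The total distance is at most

$$m\ell+\lambda\sigma\ell=2\lambda\sigma\ell .$$

In a private call, every arc stays within a component of $G'_i$. This proves (b), apart from the transfer of the target's string, which we describe below.

**Show Progress.** Fix an unserved source $s$ with $\Phi>0$ routes at the start of an iteration. Let $\beta$ be the probability that it is not served in this iteration.

Let $F$ denote all the pointer choices, and let $\pi$ be an independent uniformly random route of $s$. Form $F'$ from $F$ by redirecting the states of $\pi$ along $\pi$. Conditioning on the route of $s$ leaves the pointers off that route with their original independent distributions. Hence $F'$ has the same distribution as $F$.

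Under $F'$, any other route follows $F$ until it first meets $\pi$, if it does, and then follows $\pi$. Every arc used under $F'$ is therefore on $\pi$ or used under $F$. Thus, for every node $v$,

$$\mathrm{load}_{F'}(v)\le\mathrm{load}_F(v)+m .$$

If $s$ is not served under $F'$, then $\pi$ contains a state of a node whose load under $F$ is at least $c$. In that event the hubs created by $F$ destroy $\pi$. Since $\pi$ is uniform and independent of $F$, the iteration destroys at least a $\beta$ fraction of the routes of $s$ in expectation.

Let $\Phi'$ be the number of routes remaining, or zero if $s$ is served. We have shown that $\mathbf E[\Phi']\le(1-\beta)\Phi$. Also $\mathbf E[\Phi']\le\beta\Phi$, by the definition of $\beta$. Therefore

$$\mathbf E[\Phi']\le\Phi/2 .$$

Out-degrees are at most $n+\lambda^2\le2^\lambda$, and a route has at most $2m$ arcs, so initially $\Phi\le2^{2m\lambda}$. After $3m\lambda$ iterations, the probability that $s$ is unserved and still has a route is at most $2^{-m\lambda}$. With the claim about short paths, this proves (c).

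**Implement the Steps.** Each node manages its own states, and the root of a relay manages the relay's states. An iteration consists of a constant number of sweeps through the layers.

A backward sweep computes $f$. In each layer, nodes announce their counts, and each relay sums the counts of its nodes and broadcasts the result. A relay samples its pointer by descending from its root according to the subtree sums. A forward sweep marks the used arcs, which lets every node count its load. A backward sweep carries the verdict and the target's string to the sources. A final forward sweep computes weights, finds heaviest predecessors, and marks the new edges.

Each layer takes a constant number of broadcasts and convergecasts per relay, on numbers of $\tilde O(1)$ bits. Relays have depth at most $\ell$ and overlap at most $\lambda^2$, so these are passes. Holders need only listen for arcs into their states. In a joint call, each node additionally advertises once per iteration how its total load compares with $c$ and $c+m$. ∎

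CONNECT handles paths of length $L\ell$, but pays the old distance bound $\sigma\ell$ only $2\lambda$ times. The next lemma uses this slack to raise the scale without raising $\sigma$. Its clustering is a randomized variant of the bit-by-bit procedure of Rozhoň and Ghaffari [14].

**Lemma III.5.** *Given an $\ell$-hierarchy for token $i$, with $\ell\le2T$, an $L\ell$-hierarchy can be built w.h.p. in $\tilde O(1)$ passes. All new edges of $H_i$ lie in $G_i$, and each node gains $\tilde O(1)$ of them.*

*Proof.* Set $X'_0=U_i$. We build $X'_{j+1}$ from $X'_j$ as follows, always giving CONNECT the old hierarchy.

Initially $Y=\emptyset$, and every node of $X'_j$ is *alive* and has its own identifier as its $\lambda$-bit *label*. There are $\lambda$ phases of $4\lambda^2$ steps each. The original owner of a label draws an independent coin for every step of every phase, with heads probability $1/(4\lambda)$. These coins travel with the label.

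At the start of phase $b$, all living nodes in $Y$ die. The *class* of a living node is the first $b-1$ bits of its label. A wave in $G_i-Y$ gives every node at distance less than $L\ell/2$ from the living nodes the class of a nearest one. Let $G'_i$ consist of these nodes and the edges of $G_i$ joining nodes of equal class.

A living node is *red* if bit $b$ of its label is 0, and *blue* otherwise. In each step of the phase, make a private call to CONNECT on $G'_i$ with $d=16\lambda^3$. The sources are the red nodes. The targets are the blue nodes whose label has shown no heads in an earlier step of this phase. Add the hubs of the call to $Y$. Each served source reads its target's label and that label's coin for the current step. On heads it dies. On tails it adopts the label and becomes blue.

After the last phase, let $X'_{j+1}$ consist of $Y$ and the dead nodes.

**The Sets Shrink.** There are $4\lambda^3$ calls, so $|Y|\le|X'_j|/4$. A node is served at most once per phase. The coin it then reads has not influenced the execution so far, and so shows heads with probability $1/(4\lambda)$. A node thus dies from a coin with probability at most $1/4$. Hence $\mathbf E|X'_{j+1}|\le\mathbf E|X'_j|/2$, and $X'_\lambda=\emptyset$ w.h.p.

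**Nearby Survivors Share a Label.** We prove the following by induction on $b$. After phase $b$, living nodes $x,y$ joined by a path $P$ of length less than $L\ell$ in $G_i-Y$ have labels that agree in the first $b$ bits.

Consider the start of phase $b$. Both nodes were alive and $P$ avoided $Y$, so by induction they had the same class. Every node $w$ of $P$ is at distance less than $L\ell/2$ from an end of $P$. A nearest living node to $w$ is then at distance less than $L\ell$ from that end in $G_i-Y$, and so has the same class. Therefore $P\subseteq G'_i$.

Labels move only within components of $G'_i$, so no node changes class during the phase. It remains to exclude that $x$ ends red and $y$ ends blue. Except with probability $e^{-\lambda}$ per label, each label shows heads at some step of the phase. Consider the first such step for the final label of $y$. No node adopts that label in this step or later in the phase, so $y$ was a target in this step. Node $x$ was a source and was not served. By Lemma III.4(c), $P$ contains a hub, which is a contradiction.

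**Equal Labels Are Close.** Each step increases the largest $H_i$-distance from a living node to the original owner of its label by at most $2\lambda\sigma\ell$. Two survivors with the same label are therefore within distance

$$2\cdot4\lambda^3\cdot2\lambda\sigma\ell=\sigma L\ell$$

in $H_i$. Two nodes of $X'_j$ joined by a path of length less than $L\ell$ in $G_i-X'_{j+1}$ are survivors, and they share a label. This is the required hierarchy property.

In all we use $\tilde O(1)$ waves and $\tilde O(1)$ private calls with $d=\tilde O(1)$. The bounds on passes and edges follow from Lemma III.4. ∎

The Lift stage applies this lemma $O(\log n)$ times. As each node lies in at most $T$ of the sets $U_i$, it ends with $\sum_i\deg_{H_i}(v)=\tilde O(T)$ for every $v$, and with $\ell\le2T\le L\ell$.

We now turn to Attach, where the optimal schedule enters the argument. Repeated pairing of terminals is due to Ravi [8], and a random red-blue version is also used in [10].

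**Lemma III.6.** *The Attach stage can be performed in $\tilde O(T)$ rounds so that, w.h.p., every recipient is within distance $\tilde O(T)$ of $S_i$ in $H_i$ for every $i$, and $\sum_i\deg_{H_i}(v)=\tilde O(T)$ for every node $v$.*

*Proof.* Start with $W_i=R\cap U_i$, which equals $R\setminus S_i$ because $T\ge\mathrm{OPT}$. Run $\lambda$ phases. In each phase, color every pair $(i,v)$ with $v\in W_i$ red or blue, independently and uniformly. Make a joint call to CONNECT with $G'_i=G_i$ and $d=8T$, taking the red nodes as $A_i$ and the blue nodes as $B_i$. Remove the served sources from $W_i$.

Fix an optimal schedule. The edges over which non-holders first receive token $i$ form a forest rooted at $S_i$. It has depth at most $T$, its non-root nodes lie in $U_i$, and it contains $W_i$. Summed over all tokens, each node meets at most $2\kappa\,\mathrm{OPT}\le T$ forest edges.

Consider a phase, and let $w=\sum_i|W_i|$. Apply Lemma II.2 separately to each branch of each forest, where a branch consists of a holder, one of its children, and that child's descendants. This gives at least $w/2$ paths of length at most $2T\le L\ell$. A holder of the relevant token appears only as an end of a path. Every node lies on at most $T$ of these paths.

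Call a path *useful* if one end is red and the other is blue or a holder. Each path is useful with probability $1/2$, so at least $w/4$ paths are useful in expectation. Useful paths are short paths of distinct source-token pairs. There are at most $w/(8T)$ hubs, and they meet at most $w/8$ of the paths. By Lemma III.4(c), the source of every other useful path is served.

Counting the new value of $w$ as zero if (c) fails, its expectation is at most $7w/8$. Initially $w\le N^2$, so w.h.p. all sets $W_i$ are empty after $\lambda$ phases.

A node removed from $W_i$ is within $H_i$-distance $2\lambda\sigma\ell$ of a holder or of a node removed in a later phase. Every recipient is thus within distance $2\lambda^2\sigma\ell=\tilde O(T)$ of $S_i$. The degree and time bounds follow from Lemmas III.2 and III.4. ∎

The last stage combines heavy paths with random delays, as is standard in multicast scheduling [18, 19]. The proof is in Appendix B.

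**Lemma III.7.** *Given the conclusion of Lemma III.6, the Deliver stage informs all recipients in $\tilde O(T)$ rounds, w.h.p. In every execution, including those with a wrong guess, each round's transfers form a matching and every sender holds the token it sends.*

*Proof (of Theorem III.1).* Each guess takes $\tilde O(T)$ rounds. By Lemmas III.2 through III.7, the first guess with $T\ge\max\{1,2\kappa\,\mathrm{OPT},\mu\}$ succeeds w.h.p. If $\mathrm{OPT}=0$ there is nothing to deliver. Otherwise, summing over the guesses gives $\tilde O(\mathrm{OPT}+\mu)$ rounds.

A recipient lacks at most $2\kappa\,\mathrm{OPT}$ tokens. This bounds $\mu$ when $R=V$. If every token has one holder, then each token is lacked by at least one of any two fixed recipients, so $\mu\le k\le4\kappa\,\mathrm{OPT}$. ∎

### E. Lower Bound for Random Diffusion

The algorithm of [1] has no comparable guarantee.

**Theorem III.8.** *For infinitely many $n$, there is a one-token gossip input with $\mathrm{OPT}=O(\sqrt n)$ on which random diffusion takes $\Omega(n)$ rounds in expectation, under an acceptance rule that the model permits.*

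*Proof.* Take a path $u_1,\dots,u_q$, attach $q$ leaves to each $u_j$, and place the token at $u_1$. Sending it along the path first and then to the leaves takes at most $2q$ rounds.

With one token, random diffusion has each node propose to a uniformly random neighbor whose token set differs from its own. Let proposals from leaves be accepted first. For $\lfloor q/4\rfloor$ rounds after $u_j$ is informed, at least $q/2$ of its leaves remain uninformed. In each of these rounds the proposal of $u_{j+1}$ is rejected, and $u_j$ proposes to $u_{j+1}$ with probability at most $2/q$. Each path edge therefore takes $\Omega(q)$ rounds in expectation, for a total of $\Omega(q^2)$. ∎

## IV. Asynchronous Gossip

Here we run hierarchical gossip in the aMTM with constant slowdown.

### A. The Asynchronous Mobile Telephone Model

We use the model of [1, 4]. From time zero, each node repeats a loop. It publishes a tag, reads the batch of tags received since its last read, and may attempt one connection. Publishing replaces the previous tag, so a tag is received only while it is current. Each node hears from every neighbor at least once per $\delta_{update}$ time, but may miss individual tags. A proposal is accepted unless its target is already in a connection.

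The parameter $\delta_{max}$ is the sum of $\delta_{update}$, the maximum time to resolve a proposal, and the maximum time to transfer a token. A loop iteration takes $O(\delta_{max})$ time. Nodes know neither these bounds nor their neighbors. The other assumptions, and the definition of OPT, are those of Section III.

OPT remains the right benchmark. Suppose the adversary makes every transfer last $\tau=\Theta(\delta_{max})$. Group the transfers by the interval of length $\tau$ in which they finish. Each group has constant degree and so splits into $O(1)$ matchings, and a token received in one group is forwarded only in later groups. Any algorithm then needs $\Omega(\mathrm{OPT}\cdot\delta_{max})$ time.

### B. The Asynchronous Hierarchical Gossip Algorithm

Each node fixes its random bits in advance. This determines a synchronous execution of $r_{max}=N^{O(1)}$ rounds. In that execution, a node's advertisements and transfers depend only on its input, its random bits, and the advertisements it has heard.

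We simulate this execution with a form of the $\alpha$-synchronizer [21], extended by rollback in the spirit of self-stabilizing simulations [22, 23]. Each node keeps a counter $c$, initially zero, and a *log* of the advertisements heard in simulated rounds. The entry for round $r$ is written when the counter rises to $3r-1$, and erased if the counter falls below that value.

A node's tag contains its identifier, its counter, and its advertisement for round $\lfloor c/3\rfloor+1$, computed from its input, its random bits, and its log. An ill-formed log yields an empty advertisement and no transfer. A counter change takes effect when it is published.

For each known neighbor, a node stores one tag from the most recent batch containing one. A stored tag is *fresh* if it comes from a batch after the first one read since the node's own last counter change. A fresh tag was therefore received after that change.

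**Algorithm 2: Simulation rule (in each loop iteration, apply the first case that holds)**

1. If a new neighbor has been heard, set $c\leftarrow0$.
2. If the least counter $c'$ in a stored tag satisfies $c'\le c-2$, set $c\leftarrow c'+1$.
3. If $c=3r-1$, and the log says that in round $r$ this node receives a token it does not yet possess, try to fetch that token from the scheduled sender.
4. If $c<3r_{max}$ and every stored tag is fresh and has counter $c$ or $c+1$, increment $c$. If the new value is $3r-1$, log the advertisements in these tags as round $r$.

Tokens already fetched are kept when the counter falls.

### C. Analysis

**Theorem IV.1.** *In the setting of Section IV-A, asynchronous hierarchical gossip delivers all tokens to all recipients in $\tilde O((\mathrm{OPT}+\mu)\,\delta_{max})$ time, w.h.p. In both cases listed in Theorem III.1, the time is $\tilde O(\mathrm{OPT}\cdot\delta_{max})$. This holds even if the adversary choosing the delays knows all random bits.*

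Choose $\delta=O(\delta_{max})$ so that loop iterations take at most $\delta$ and so that, from time $\delta$ on, each node stores a tag from every neighbor that was received within the last $\delta$ time. Call a log entry *correct* if it agrees with the synchronous execution.

**Lemma IV.2.** *For every $c\le3r_{max}$ there is a time $t_c=O((c+1)\delta)$ after which every counter is at least $c$ and all log entries written at values up to $c$ are correct.*

*Proof.* Take $t_0=2\delta$. After this time, rule 1 has no further effect. Assume the claim for $c$, where $c<3r_{max}$.

**Every Counter Passes $c$.** After $t_c+\delta$, all stored counters are at least $c$. So after $t_c+2\delta$, a counter above $c$ stays above $c$.

Suppose that $u$ remains at $c$ from then on. Within $O(\delta)$ time, rules 2 and 4 confine its neighbors' counters to $\{c,c+1\}$. Within another $O(\delta)$ time, they confine all counters within distance two of $u$ to $\{c,c+1,c+2\}$.

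Suppose rule 3 applies at $u$, so that $c=3r-1$. The log of $u$ is correct, so it names the true sender $w$. This sender has the token: either it held the token initially, or rule 3 made it fetch the token before it passed an earlier round for the last time.

Among $w$ and its neighbors, only nodes at counter $c$ can apply rule 3, and their logs are correct. The transfers of round $r$ form a matching, so no new connection attempt other than that of $u$ involves $u$ or $w$. Older connections end within $\delta$ time, and $u$ then obtains the token.

In either case, rule 4 applies at $u$ within $O(\delta)$ further time. We may therefore take $t_{c+1}=t_c+O(\delta)$.

**The New Entries Are Correct.** An entry is written at $c+1$ only if $c=3r-2$. Consider the last increment of a node $u$ from $c$ to $c+1$. At that point $u$ knows all its neighbors, since a later discovery would reset it. Let $t$ be the time at which it received the fresh tag that it uses from a neighbor $v$. From time $t$ on, the counter of $u$ is at least $c$.

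The tag has counter $c$ or $c+1$, so it carries $v$'s advertisement for round $r$. For $r=1$, this depends on no log entries and is correct. For $r>1$, it depends on entries written at values up to $c-2$.

Consider the last increment of $v$ from $c-2$ to $c-1$. Node $v$ knew $u$ by then, so this increment used a fresh tag from $u$ with counter at most $c-1$. That tag must have been received before $t$. The counter of $v$ stayed at $c-2$ from that receipt until the increment, whereas at time $t$ it was at least $c$. So the increment came before the publication of the tag that $u$ received at time $t$.

After this increment, $v$ never changes the entries written at values up to $c-2$. They are correct by the induction hypothesis, and hence so is the advertisement that $u$ logs. ∎

*Proof (of Theorem IV.1).* By Lemma IV.2 and rule 3, at time $t_{3r}=O(r\delta_{max})$ every node has every token that it holds after $r$ synchronous rounds. This is true for every choice of delays and random bits. The theorem now follows from Theorem III.1. ∎

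## Appendix

### A. Omitted Proofs from Section II

**Proof of Lemma II.1.** Each node $u$ draws an independent geometric shift $g_u$, with $\Pr[g_u\ge j]=2^{-j/t}$ for integers $j\ge0$. We cap the shifts at $\lambda t$, which w.h.p. changes none of them. Node $v$ joins the center $u$ minimizing $\mathrm{dist}_{G'}(u,v)-g_u$, with ties broken by identifier.

Every node on a shortest path from $v$ to its center chooses the same center, and this path has length at most $\lambda t$. To compute the partition, let $u$ start a wave at step $\lambda t-g_u$. Each node adopts the first wave to reach it, breaking ties by identifier, and announces its center and parent once.

Now fix $v$ and $u$, consider uncapped shifts, and condition on all shifts except $g_u$. Node $u$ wins at $v$ exactly when $g_u$ reaches some nonnegative threshold. By memorylessness, given that it wins, it wins by more than $2t$ with probability at least $2^{-(2t+1)/t}\ge1/8$. In that case it wins throughout the radius-$t$ ball around $v$. Summing over $u$, the ball lies in one part with probability at least $1/8$. With $\lambda$ independent repetitions, the failure probability is at most $(7/8)^\lambda$. ∎

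### B. Omitted Proofs from Section III

**Proof of Lemma III.2.** Suppose the passes last $t=\tilde O(T)$ steps and allow each node $q=\tilde O(1)$ messages per token. Fix the private coins used in them. Apply Lemma II.1 to $G$ with radius $t$, and process the partitions one at a time.

Inside each part, run all passes while ignoring messages from outside the part and cutting each node off after $q$ messages per token. If the radius-$t$ ball around $v$ lies in the part, then $v$ finishes in the same state as in the unrestricted execution. A wave from the nodes that have a neighbor in another part lets $v$ test this condition. It keeps the outcome from a partition that passes the test.

To schedule these restricted executions, the root of each part draws a $\lambda$-wise independent function $g:[N]\to\{0,\dots,T-1\}$ with uniform values. It sends the $\tilde O(1)$-bit seed down its tree. Step $j$ for token $i$ is run in slot $j+g(i)$. Each message includes its token name and step number.

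The steps at which nodes speak in the restricted executions do not depend on $g$. A node speaks for at most $T$ tokens, each of which needs a given slot with probability at most $q/T$. If $Z$ tokens need that slot at that node, then

$$\Pr[Z\ge\lambda+2q]\le\frac{\mathbf E\binom Z\lambda}{\binom{\lambda+2q}{\lambda}}\le\frac{q^\lambda/\lambda!}{(2q)^\lambda/\lambda!}=2^{-\lambda}.$$

Thus $\tilde O(1)$ rounds per slot suffice w.h.p., and there are at most $t+T$ slots per partition. ∎

**Proof of Lemma III.7.** Let $h,K=\tilde O(T)$ be the bounds on distance and total degree from Lemma III.6. One pass per token builds a breadth-first forest of $H_i$ to depth $h$. It starts at the nodes with an $H_i$-edge to a holder.

Split the forest into edge-disjoint downward paths. At each non-root node with children, the parent edge continues along the edge to a child with the largest subtree. Leaving a path in this way for another at least halves the subtree size, so the way from a holder to any node uses at most $\lambda$ paths. The *rank* of a path is its position in this sequence.

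The second node of each path draws an independent uniform delay $z\in[K]$. The $e$th edge of a path of rank $a$ is assigned to slot

$$(a-1)(K+h)+z+e .$$

Slots strictly increase down the forest. A constant number of passes computes subtree sizes and tells each node the slot of its incoming transfer.

Fix a node and a slot. The paths contribute independently, each giving that node at most one transfer in that slot, and the expected total is at most one. The total reaches $\lambda$ with probability at most $1/\lambda!$. So w.h.p., every node has at most $\lambda$ transfers in every slot.

A slot consists of $8\lambda^2$ attempts. In an attempt, each receiver activates each of its pending transfers for the slot independently with probability $1/(4\lambda)$, and advertises up to $\lambda$ activated transfers. A node then advertises approval if it is an end of exactly one advertised transfer and, if it is the sender, holds the token initially or through an earlier transfer. A transfer is performed when both ends approve. In every execution, the performed transfers therefore form a matching and have valid senders.

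A pending transfer conflicts with at most $2\lambda$ others. If its sender has the token, it succeeds in an attempt with probability at least $\frac1{4\lambda}\cdot\frac12$. It therefore fails throughout its slot with probability at most $e^{-\lambda}$. By induction over the slots, w.h.p. all transfers succeed. There are at most $\lambda(K+h)$ slots, each of $\tilde O(1)$ rounds. ∎
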